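# Lagrange Multipliers without Qualification Conditions for a Relaxed Semilinear Obstacle Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a semilinear obstacle problem whose complementarity condition is relaxed pointwise, following Osmani, Haddou and Bensalem. We remove the artificial bound that they impose on the reaction, and prove that every local solution has Lagrange multipliers without any qualification condition. This holds in every dimension and for every closed convex control set. The adjoint state lies in $H^1_0$, with a bound independent of the relaxation parameter. We also treat the problem with the bound, obtain the sharp order of the relaxation error, and pass to the limit in the optimality system.

## 1. INTRODUCTION

This paper concerns control problems whose state $y$ solves a semilinear obstacle problem. When the reaction $\xi$ of the obstacle is taken as an unknown, the constraint $y\xi=0$ appears and Lagrange multipliers can fail to exist [5]. Bergounioux [4] and Hintermüller and Kopacka [10] relax the integral of $y\xi$. Osmani, Haddou and Bensalem [13] use a pointwise relaxation equivalent to $y\xi\le\alpha^2$, a function space version of Scholtes' scheme [16]. To obtain solutions they add a bound $\|\xi\|_{L^2}\le R$. Their main result [13, Theorems 6.3 and 6.4] asserts that multipliers exist under qualification conditions. These require, among other things, that a function built from the unknown solution belong to the $L^\infty$-interior of the control set.

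We improve this result as follows.

- The bound on $\xi$ can be removed (Theorem 3.1). Every local solution then satisfies a Karush–Kuhn–Tucker system, **with no qualification condition**, in any dimension and for any closed convex control set. The adjoint state is bounded in $H^1_0$ uniformly in $\alpha$, and the multiplier of $y\xi\le\alpha^2$ is an $L^2$ function (Theorem 6.1, the main result).
- If a large bound $R$ is kept, the qualification conditions can be replaced by a one-sided bound on the data (Theorem 6.2).
- The relaxation error is of order $\alpha$, and this is sharp. The multipliers converge along subsequences to C-stationarity multipliers of the original problem (Theorems 3.1 and 6.3).

The statement of [13] also needs a correction. It gives the pointwise constraint a scalar multiplier, and Proposition 4.1 shows that such a scalar need not exist.

The usual multiplier theory does not cover this problem. Regular multipliers for mixed constraints are obtained in [14] under a separation of active sets, and $H^1_0$ adjoint states for state constraints in [8] under a Slater condition. Here the state vanishes on the boundary and may be discontinuous, and the set $\{y\xi=\alpha^2\}$ may accumulate at the contact set. The adjoint equation then contains the singular potential $\alpha^2/y^2$. Singular potentials can create a defect measure on their singular set [12], which here would have the wrong sign. Our main step is to exclude it. C-stationarity of minimizers of the original problem is known from smoothing methods, see [15, 1]. In that respect we claim only the convergence of the present multipliers.

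Sections 2 and 3 introduce the problem and its relaxation, and Section 4 discusses the form of the multipliers. Section 5 studies a penalized problem, from which Section 6 derives the optimality conditions. Section 7 gives two examples.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with smooth boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2=L^2(\Omega)$. The space $H^1_0$ is normed by $\|\nabla\cdot\|$, and $\|\cdot\|_{-1}$ is the dual norm. Let
$$\langle Ay,z\rangle=a(y,z)=\int_\Omega \big(\mathsf a\nabla y\cdot\nabla z+z\,b\cdot\nabla y+cyz\big)\,dx ,$$
where $\mathsf a$ is Lipschitz, $b$ and $c\ge0$ are bounded, and $a(z,z)\ge\delta\|\nabla z\|^2$ on $H^1_0$ with $\delta>0$. The skew part of $\mathsf a$ can be moved into $b$ by an integration by parts. We therefore take $\mathsf a$ symmetric, and coercivity gives $\mathsf a\ge\delta I$.

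The function $g(x,y)$ is measurable in $x$ and $C^1$ in $y$, with $g(x,0)=0$ and with $g'=\partial_yg$ nonnegative and bounded. The obstacle is $0$. An obstacle in $H^2\cap H^1_0$, as in [13], reduces to this case by a shift.

Let $f,z_d,v_d\in L^2$ and $\nu>0$. Let $U_{ad}\subset L^2$ be nonempty, closed and convex, with projection $P$. For $v\in L^2$ the system
$$Ay+g(y)=f+v+\xi,\qquad y\ge0,\quad \xi\ge0,\quad y\xi=0$$
has a unique solution $(y[v],\xi[v])\in(H^2\cap H^1_0)\times L^2$, and $v\mapsto y[v]$ is Lipschitz into $H^1_0$. The problem
$$\min_{v\in U_{ad}}J(y[v],v),\qquad J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v-v_d\|^2,\tag{$\mathcal P$}$$
has a solution $(\bar y,\bar v,\bar\xi)$; see [3, 11]. We denote its value by $j$.

We use the following standard facts.

- Functions in $H^1$ are identified with their quasi-continuous representatives. A nonnegative $m\in H^{-1}$ is a Radon measure, and $\langle m,z\rangle=\int z\,dm$ for $z\in H^1_0$ [6, Section 6.4]. Consequently, a measure $m'$ with $0\le m'\le m$ satisfies $\|m'\|_{-1}\le\|m\|_{-1}$.
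- If $z\in H^1_0$ solves $Az=\phi$ or $A^*z=\phi$, then $\|z\|_\infty\le C\|\phi\|_{L^p}$ for $p\ge2$, $p>n/2$. In the first case, also $\|z\|_{H^2}\le C\|\phi\|$. These estimates and Harnack's inequality are in [9, Chapter 8].

Throughout, $\zeta$ denotes a nonnegative function in $C_c^\infty(\Omega)$ unless stated otherwise.

## 3. A RELAXED PROBLEM

Let $\alpha>0$ and $\theta_\alpha(t)=t/(t+\alpha)$. For $y,\xi\ge0$, the constraint $\theta_\alpha(y)+\theta_\alpha(\xi)\le1$ of [13] is equivalent to $y\xi\le\alpha^2$. For $\|\bar\xi\|\le R\le\infty$ we consider
$$(\mathcal P^\alpha_R)\qquad\left\{\begin{array}{l}\min J(y,v),\qquad (y,v,\xi)\in H^1_0\times U_{ad}\times(H^{-1}\cap L^1_{loc}),\\ Ay+g(y)=f+v+\xi,\\ y\ge0,\quad\xi\ge0,\quad y\xi\le\alpha^2\ \text{ a.e.},\qquad\|\xi\|\le R.\end{array}\right.$$
For finite $R$ this is the problem of [13]. For $R=\infty$ the last constraint is absent.

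A feasible point $(y_\alpha,v_\alpha,\xi_\alpha)$ is a *local solution* if, for some $\eta>0$, it minimizes $J$ among the feasible points with
$$\|y-y_\alpha\|+\|v-v_\alpha\|\le\eta.\tag{3.1}$$

### 3.1. Existence result

The first lemma describes the reaction on the contact set. For the Laplacian, its two steps follow from Kato's inequality for measures [7] and the level set theorem of [2]. We give a direct proof for our operator.

**Lemma 3.1.** *Let $0\le y\in H^1_0$, $0\le\xi\in H^{-1}$ and $F\in L^2$ satisfy $Ay+g(y)=F+\xi$, and suppose $y\,d\xi\le\alpha^2dx$. Then $\xi\in L^1_{loc}$. Moreover,*
$$G:=-\operatorname{div}(\mathsf a\nabla y)=\xi+F_0,\qquad F_0:=F-g(y)-b\cdot\nabla y-cy\in L^2,$$
*vanishes a.e. on $Z=\{y=0\}$.*

**Proof.** The measure $\xi$ is absolutely continuous on $\{y>0\}$. For $s>0$,
$$\langle G,\zeta(1-y/s)^+\rangle\le\int(1-y/s)^+\,\mathsf a\nabla y\cdot\nabla\zeta\le C\int_{\{0<y<s\}}|\nabla y| .$$
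Letting $s\to0$ gives $\xi|_Z\le|F_0|\,dx$. Hence $\xi\in L^1_{loc}$.

Let $x_0$ be a density point of $Z$ and a Lebesgue point of $G$, and let $B_s$ be the ball of radius $s$ about $x_0$. On $B_{2s}$ write $y=y_1+y_2$, with $y_1\in H^1_0(B_{2s})$ and $\operatorname{div}(\mathsf a\nabla y_2)=0$. The maximum principle gives $y_2\ge0$. Put $p=1+1/n$. By duality with the $L^\infty$ estimate, and by scaling,
$$s^{-n/p}\|y_1\|_{L^p(B_{2s})}\le Cs^{2-n}\|G\|_{L^1(B_{2s})}=O(s^2).$$
For small $s$ we have $y_2=-y_1$ on at least half of $B_s$, so $\inf_{B_s}y_2=O(s^2)$. Harnack's inequality gives $\sup_{B_s}y_2=O(s^2)$. Therefore
$$\int_{B_s}y\le|B_s\setminus Z|^{1-1/p}\|y\|_{L^p(B_s)}=o(s^{n+2}).$$
Take $\zeta_s(x)=\zeta_1((x-x_0)/s)$, where $\zeta_1$ is smooth, supported in the unit ball and of integral one. Then
$$\int G\zeta_s=-\int y\operatorname{div}(\mathsf a\nabla\zeta_s)=o(s^n),$$
and so $G(x_0)=0$. ∎

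**Lemma 3.2.** *Let $F_k\to F$ in $H^{-1}$, with $F\in L^2$. Let $y_k\in H^1_0$ and $0\le\xi_k\in H^{-1}\cap L^1_{loc}$ satisfy*
$$Ay_k+g(y_k)=F_k+\xi_k,\qquad y_k\xi_k\le\alpha^2 .$$
*Then $y_k$ is bounded in $H^1_0$, and $\xi_k$ is bounded in $H^{-1}$ and in $L^1_{loc}$. If $y_k^-\to0$ in measure, then a subsequence of $(y_k,\xi_k)$ converges strongly in $H^1_0\times H^{-1}$. Its limit satisfies $Ay+g(y)=F+\xi$, $y\ge0$, $0\le\xi\in L^1_{loc}$ and $y\xi\le\alpha^2$.*

**Proof.** Testing with $y_k$ gives $\delta\|\nabla y_k\|^2\le\|F_k\|_{-1}\|\nabla y_k\|+\alpha^2|\Omega|$. The equation then bounds $\xi_k$ in $H^{-1}$, and hence in $L^1_{loc}$ by positivity.

Extract a subsequence with $y_k\rightharpoonup y\ge0$ in $H^1_0$. Let $s>0$ and $\Omega'\Subset\Omega$. Where $y_k\ge s$ we have $\xi_k\le\alpha^2/s$. Elsewhere $\xi_k(y_k-y)\le\min(s\xi_k,\alpha^2)$. Thus
$$\int\xi_k(y_k-y)\le\frac{\alpha^2}s\|y_k-y\|_{L^1}+s\int_{\Omega'}\xi_k+\alpha^2|\Omega\setminus\Omega'|.$$
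Let $k\to\infty$, then $s\to0$, then $\Omega'\uparrow\Omega$. This shows that $\limsup\int\xi_k(y_k-y)\le0$. Testing the equation with $y_k-y$ now gives strong convergence of $y_k$, and hence of $\xi_k$. Finally, $\langle\xi,\zeta y\rangle\le\alpha^2\int\zeta$, so Lemma 3.1 applies. ∎

**Theorem 3.1.** *Problem $(\mathcal P^\alpha_R)$ has a solution, including when $R=\infty$. Let $\omega\in H^1_0\cap L^\infty$ solve $A\omega=1$. Every feasible point satisfies*
$$0\le y-y[v]\le\alpha(1+\omega),\qquad \delta\|\nabla(y-y[v])\|^2\le\alpha^2|\Omega|.\tag{3.2}$$
*For $\alpha\le1$, the optimal value $j_\alpha$ satisfies $0\le j-j_\alpha\le C\alpha$, with $C$ independent of $\alpha$ and $R$.*

**Proof.** The point $(\bar y,\bar v,\bar\xi)$ is feasible, so $j_\alpha\le j$. A minimizing sequence of controls has a subsequence that converges weakly in $L^2$ and strongly in $H^{-1}$. Existence follows from Lemma 3.2 and weak lower semicontinuity.

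The difference $d=y-y[v]$ solves $Ad+g(y)-g(y[v])=\xi-\xi[v]$. Since $\xi[v]=0$ on $\{d<0\}$, testing with $d^-$ gives $d\ge0$. Testing with $d$ gives $\delta\|\nabla d\|^2\le\int\xi y\le\alpha^2|\Omega|$. Next put $z=(d-\alpha-\alpha\omega)^+$, and note that $\omega\ge0$. On $\{z>0\}$ we have $y>\alpha$, hence $\xi\le\alpha$. So $a(z,z)\le\int(\xi-\alpha)z\le0$, which proves (3.2).

At a solution, $j\le J(y_\alpha-d,v_\alpha)\le j_\alpha+\sqrt{2j}\,\|d\|+\frac12\|d\|^2$. This gives the last claim. ∎

## 4. THE MATHEMATICAL PROGRAMMING POINT OF VIEW

Let $R<\infty$. Attach a multiplier $q$ to the state equation and a multiplier $\hat r\ge0$ to the relaxed constraint. The expected conditions, for all $0\le y\in H^2\cap H^1_0$, all $v\in U_{ad}$, and all $\xi\ge0$ with $\|\xi\|\le R$, are
$$\big(q,[A+g'(y_\alpha)](y-y_\alpha)\big)+\int\big(y_\alpha-z_d+\hat r\,\theta_\alpha'(y_\alpha)\big)(y-y_\alpha)\ge0,\tag{4.1}$$
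$$\big(\nu(v_\alpha-v_d)-q,\,v-v_\alpha\big)\ge0,\tag{4.2}$$
$$\int\big(\hat r\,\theta_\alpha'(\xi_\alpha)-q\big)(\xi-\xi_\alpha)\ge0,\tag{4.3}$$
$$\int\hat r\,\big(\theta_\alpha(y_\alpha)+\theta_\alpha(\xi_\alpha)-1\big)=0.\tag{4.4}$$
With a *constant* $\hat r$, this is the conclusion of [13, Theorem 6.4] after elimination of the auxiliary adjoint state. The constant arises because the pointwise constraint is replaced by its integral in [13, Section 5.2].

Let $\varphi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with $\max\varphi=1$ and eigenvalue $\Lambda$.

**Proposition 4.1.** *Take $A=-\Delta$, $g=f=v_d=0$, $z_d=\varphi$, $U_{ad}=L^2$, $\alpha^2<\Lambda$, and a finite $R\ge\max(1,\Lambda\|\varphi\|,\|\bar\xi\|)$. No feasible point satisfies (4.1)–(4.4) with $q\in L^2$ and $\hat r$ constant.*

**Proof.** If $\hat r>0$, then (4.4) gives $y_\alpha\xi_\alpha=\alpha^2$ a.e., so $1/y_\alpha\in L^2$. By Hardy's inequality, $y_\alpha/\operatorname{dist}(\cdot,\partial\Omega)\in L^2$. Then $1/\operatorname{dist}(\cdot,\partial\Omega)\in L^1$, which is false. Hence $\hat r=0$.

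Add (4.1)–(4.3) with $(y,v,\xi)=(\varphi,0,\Lambda\varphi)$. The terms in $q$ cancel, leaving $\|y_\alpha-\varphi\|^2+\nu\|v_\alpha\|^2\le0$. Thus $y_\alpha\xi_\alpha=\Lambda\varphi^2$, which exceeds $\alpha^2$ near the maximum of $\varphi$. ∎

These data satisfy the hypotheses $(\mathcal H_1)$ and $(\mathcal H_3)$ of [13], so $\hat r$ must be allowed to be a function. It is convenient to work with a multiplier $r$ of $y\xi\le\alpha^2$. If $r(y_\alpha\xi_\alpha-\alpha^2)=0$, then
$$\hat r:=r\,(y_\alpha+\alpha)(\xi_\alpha+\alpha)\quad\text{satisfies}\quad \hat r\,\theta_\alpha'(y_\alpha)=r\xi_\alpha,\quad \hat r\,\theta_\alpha'(\xi_\alpha)=ry_\alpha.\tag{4.5}$$

## 5. PENALIZATION APPROACH

### 5.1. The penalized problem

Fix a local solution $(y_\alpha,v_\alpha,\xi_\alpha)$ of $(\mathcal P^\alpha_R)$. We keep the state equation and replace the constraints on $(y,\xi)$ by a band between two nonincreasing functions. For $\varepsilon>0$ let
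$$\ell_\varepsilon(t)=\frac{\alpha^2}{\varepsilon^2}\Big(\sqrt{1+(t^-)^2}-1\Big),\qquad u_\varepsilon(t)=\begin{cases}\alpha^2/t,&t\ge\varepsilon,\\ \alpha^2(2\varepsilon-t)/\varepsilon^2,&t<\varepsilon.\end{cases}$$
Both functions are $C^1$ with bounded derivative. They satisfy
$$0\le\ell_\varepsilon<u_\varepsilon,\qquad tu_\varepsilon(t)\le\alpha^2,\qquad u_\varepsilon'(t)=-\frac{\alpha^2}{\max(t,\varepsilon)^2},\qquad \ell_\varepsilon(t)\le|\ell_\varepsilon'(t)|\,t^-.$$
The last inequality comes from convexity, as in [1, Lemma 3.2].

Put $e_\varepsilon=(\xi_\alpha-u_\varepsilon(y_\alpha))^+$. Then $0\le e_\varepsilon\le\xi_\alpha$ and $e_\varepsilon\to0$ a.e. By dominated convergence,
$$\|e_\varepsilon\|_{-1}^2\le\int e_\varepsilon\,(-\Delta)^{-1}\xi_\alpha\to0 .$$
If $R<\infty$, then $e_\varepsilon\to0$ in $L^2$ as well.

Set $\Pi_\varepsilon=0$ if $R=\infty$. Otherwise set
$$\Pi_\varepsilon(\xi)=\tfrac1{4\varepsilon}\big[(\|\xi\|^2-R^2)^+\big]^2+\tfrac12\|(\xi-\xi_\alpha)^+\|^2 .$$
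Using Barbu's adapted penalization [3] to single out the given solution, we consider
$$(\mathcal P_\varepsilon)\qquad\left\{\begin{array}{l}\min\ J(y,v)+\frac12\|y-y_\alpha\|^2+\Pi_\varepsilon(\xi),\qquad(y,v,\xi)\in H^1_0\times U_{ad}\times L^2,\\ Ay+g(y)=f+e_\varepsilon+v+\xi,\qquad \ell_\varepsilon(y)\le\xi\le u_\varepsilon(y),\qquad\text{and (3.1)}.\end{array}\right.$$

**Theorem 5.1.** *Problem $(\mathcal P_\varepsilon)$ has a solution $(y_\varepsilon,v_\varepsilon,\xi_\varepsilon)$. As $\varepsilon\to0$, it converges to $(y_\alpha,v_\alpha,\xi_\alpha)$ strongly in $H^1_0\times L^2\times H^{-1}$. If $R<\infty$, it converges strongly in $H^2\times L^2\times L^2$.*

**Proof.** The point $(y_\alpha,v_\alpha,\xi_\alpha-e_\varepsilon)$ is feasible and has cost $J(y_\alpha,v_\alpha)$. Every feasible point satisfies $y\xi\le\alpha^2$. So, for fixed $\varepsilon$, the feasible set is bounded in $H^1_0\times L^2\times L^2$. The direct method gives a solution, with
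$$J(y_\varepsilon,v_\varepsilon)+\tfrac12\|y_\varepsilon-y_\alpha\|^2+\Pi_\varepsilon(\xi_\varepsilon)\le J(y_\alpha,v_\alpha).\tag{5.1}$$

Take any sequence $\varepsilon\to0$ and extract $v_\varepsilon\rightharpoonup v$. By Lemma 3.2, $\xi_\varepsilon$ is bounded in $L^1_{loc}$. Since $\ell_\varepsilon(y_\varepsilon)\le\xi_\varepsilon$, it follows that $y_\varepsilon^-\to0$ in measure. Lemma 3.2 and (5.1) then give a limit $(y,v,\xi)$ that is feasible for $(\mathcal P^\alpha_R)$ and satisfies (3.1). Local optimality and (5.1) imply
$$y=y_\alpha,\qquad J(y_\varepsilon,v_\varepsilon)\to J(y,v)=J(y_\alpha,v_\alpha),\qquad\Pi_\varepsilon(\xi_\varepsilon)\to0 .$$
For fixed $y$, the constraints are convex in $(v,\xi)$ and $J$ is strictly convex in $v$. Hence $v=v_\alpha$ and $\xi=\xi_\alpha$. Convergence of the costs makes the convergence of $v_\varepsilon$ strong.

If $R<\infty$, then $\xi_\varepsilon\rightharpoonup\xi_\alpha$ and $(\xi_\varepsilon-\xi_\alpha)^+\to0$ in $L^2$. So $(\xi_\varepsilon-\xi_\alpha)^-\to0$ in $L^1$, and also in $L^2$ because it is dominated by $\xi_\alpha$. Elliptic regularity gives the convergence of $y_\varepsilon$ in $H^2$. ∎

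### 5.2. Optimality conditions for the penalized problem

Put
$$h_\varepsilon=z_d+y_\alpha-2y_\varepsilon,\qquad Y_\varepsilon=\max(y_\varepsilon,\varepsilon),\qquad \pi_\varepsilon=\nabla\Pi_\varepsilon(\xi_\varepsilon).$$
Then $h_\varepsilon\to h:=z_d-y_\alpha$ in $L^2$ and $Y_\varepsilon\to y_\alpha$ in $H^1$. If $R=\infty$, then $\pi_\varepsilon=0$. Otherwise
$$\pi_\varepsilon=\rho_\varepsilon\xi_\varepsilon+(\xi_\varepsilon-\xi_\alpha)^+,\qquad\rho_\varepsilon=(\|\xi_\varepsilon\|^2-R^2)^+/\varepsilon .$$

**Theorem 5.2.** *For small $\varepsilon$ there is $q_\varepsilon\in H^1_0$ such that the functions*
$$r_\varepsilon=\frac{(q_\varepsilon-\pi_\varepsilon)^+}{Y_\varepsilon},\qquad\lambda_\varepsilon=(q_\varepsilon-\pi_\varepsilon)^-,\qquad\sigma_\varepsilon=\frac{\alpha^2r_\varepsilon}{Y_\varepsilon},\qquad\mu_\varepsilon=|\ell'_\varepsilon(y_\varepsilon)|\lambda_\varepsilon$$
*satisfy*
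$$A^*q_\varepsilon+g'(y_\varepsilon)q_\varepsilon+\sigma_\varepsilon-\mu_\varepsilon=h_\varepsilon,\qquad v_\varepsilon=P(v_d+q_\varepsilon/\nu),\tag{5.2}$$
$$\xi_\varepsilon=u_\varepsilon(y_\varepsilon)\ \text{ on }\{r_\varepsilon>0\},\qquad\xi_\varepsilon=\ell_\varepsilon(y_\varepsilon)\ \text{ on }\{\lambda_\varepsilon>0\}.\tag{5.3}$$
*In particular,*
$$\mu_\varepsilon y_\varepsilon^+=0,\qquad\lambda_\varepsilon\xi_\varepsilon\le\mu_\varepsilon y_\varepsilon^-,\qquad \xi_\varepsilon Y_\varepsilon\ge\alpha^2\text{ on }\{r_\varepsilon>0\},\qquad\sigma_\varepsilon=r_\varepsilon\min(\xi_\varepsilon,\alpha^2/\varepsilon).\tag{5.4}$$

**Proof.** By Theorem 5.1, the constraint (3.1) is inactive for small $\varepsilon$. Write
$$\xi=(1-\gamma)\ell_\varepsilon(y)+\gamma u_\varepsilon(y)$$
with a measurable control $0\le\gamma\le1$. For given $(v,\gamma)$, the state equation is then monotone and uniquely solvable. Let $\gamma_\varepsilon$ correspond to the solution, and put
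$$m=(1-\gamma_\varepsilon)|\ell'_\varepsilon(y_\varepsilon)|+\gamma_\varepsilon|u_\varepsilon'(y_\varepsilon)|\in L^\infty .$$

Move $(v_\varepsilon,\gamma_\varepsilon)$ a fraction $t$ of the way towards an admissible pair $(v,\gamma)$. By monotonicity, the state moves by $O(t)$ in $H^1_0$. The nonlinearities are $C^1$ with bounded derivatives. Hence the difference quotients of $y$ and $\xi$ converge in $L^2$ to $z$ and $\phi-mz$, where
$$\phi=(\gamma-\gamma_\varepsilon)(u_\varepsilon-\ell_\varepsilon)(y_\varepsilon),\qquad [A+g'(y_\varepsilon)+m]z=v-v_\varepsilon+\phi .$$
Optimality gives
$$-(h_\varepsilon,z)+\nu(v_\varepsilon-v_d,v-v_\varepsilon)+(\pi_\varepsilon,\phi-mz)\ge0.$$
Define $q_\varepsilon\in H^1_0$ by $[A^*+g'(y_\varepsilon)+m]q_\varepsilon=h_\varepsilon+m\pi_\varepsilon$. The inequality becomes
$$\big(\nu(v_\varepsilon-v_d)-q_\varepsilon,v-v_\varepsilon\big)+(\pi_\varepsilon-q_\varepsilon,\phi)\ge0 .$$
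This gives the projection formula. It also shows that $\gamma_\varepsilon=1$ where $q_\varepsilon>\pi_\varepsilon$, and $\gamma_\varepsilon=0$ where $q_\varepsilon<\pi_\varepsilon$. So (5.3) holds and $m(q_\varepsilon-\pi_\varepsilon)=\sigma_\varepsilon-\mu_\varepsilon$, which proves (5.2). The relations (5.4) follow from the properties of $\ell_\varepsilon$ and $u_\varepsilon$. ∎

## 6. OPTIMALITY CONDITIONS FOR $(\mathcal P^\alpha_R)$

### 6.1. The problem without a bound on the reaction

The measures $\sigma_\varepsilon$ could concentrate on the contact set and destroy the sign of the multiplier of $y\ge0$. The next lemma prevents this. Its proof uses a quotient as test function, in the spirit of Picone's identity.

**Lemma 6.1.** *Let $y$ and $Z$ be as in Lemma 3.1. Let $w\in H^1_0$ have the form $w=ry$ with $0\le r\in L^2$. Suppose that $0\le\sigma\in H^{-1}$ and*
$$\sigma+A^*w\le h_0,\qquad h_0\in L^2,\qquad h_0=0\ \text{ a.e. on }Z .$$
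*Then $\sigma(Z)=0$.*

**Proof.** For $M,s>0$ put
$$N=My+s,\qquad T=\min\Big(1,\frac{w+s}{N}\Big).$$
Then $T\in H^1$, $0\le T\le1$, and $T=1$ on $Z$. Testing with $\zeta T$ gives
$$\int_Z\zeta\,d\sigma\le C\int T\big(|h_0|+w+|\nabla w|\big)-\int\zeta\,\big(\mathsf a\nabla T\cdot\nabla w+w\,b\cdot\nabla T\big).\tag{6.1}$$
Here and below, $C$ depends on $\zeta$ but not on $M$ or $s$.

On $\{T=1\}$ we have $\nabla T=0$ a.e. On $\{T<1\}$ we have $\nabla w=N\nabla T+MT\nabla y$ and $w\le TN$. There, Young's inequality gives
$$|b|\,w\,|\nabla T|\le\delta N|\nabla T|^2+CTw.$$
Hence, a.e. in $\Omega$,
$$\mathsf a\nabla T\cdot\nabla w+w\,b\cdot\nabla T\ge\frac M2\,\mathsf a\nabla y\cdot\nabla(T^2)-CTw .$$

By Lemma 3.1, $G=0$ a.e. on $Z$ and $G\ge F_0$ elsewhere. Also $\nabla y=0$ a.e. on $Z$. Therefore
$$\int\zeta\,\mathsf a\nabla y\cdot\nabla(T^2)=\int G\zeta T^2-\int T^2\mathsf a\nabla y\cdot\nabla\zeta\ge-C\int_{\{y>0\}}T^2\big(|F_0|+|\nabla y|\big).$$
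Since $h_0$, $w$ and $\nabla w$ vanish a.e. on $Z$, inequality (6.1) becomes
$$\int_Z\zeta\,d\sigma\le C\int_{\{y>0\}}\Big[T\big(|h_0|+w+|\nabla w|\big)+MT^2\big(|F_0|+|\nabla y|\big)\Big].$$

As $s\to0$, $T$ tends to $T_M=\min(1,r/M)$ on $\{y>0\}$. Since $MT_M\le r$, we obtain
$$\int_Z\zeta\,d\sigma\le C\int T_M\Big[|h_0|+w+|\nabla w|+r\big(|F_0|+|\nabla y|\big)\Big].$$
The bracket is integrable, and $T_M\to0$ a.e. as $M\to\infty$. Dominated convergence ends the proof. ∎

**Theorem 6.1.** *Under the sole assumptions of Section 2, let $\alpha>0$ and let $(y_\alpha,v_\alpha,\xi_\alpha)$ be a local solution of $(\mathcal P^\alpha_\infty)$. Put $h=z_d-y_\alpha$. There exist*
$$q\in H^1_0,\qquad 0\le r\in L^2,\qquad0\le\mu\in H^{-1},\qquad\text{with } r\xi_\alpha\in L^1\cap H^{-1},$$
*such that*
$$A^*q+g'(y_\alpha)q+r\xi_\alpha-\mu=z_d-y_\alpha,\qquad\langle\mu,y_\alpha\rangle=0,\tag{6.2}$$
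$$\big(\nu(v_\alpha-v_d)-q,\,v-v_\alpha\big)\ge0\qquad\forall v\in U_{ad},\tag{6.3}$$
$$ry_\alpha-q\ge0,\qquad(ry_\alpha-q)\,\xi_\alpha=0,\qquad r\,(y_\alpha\xi_\alpha-\alpha^2)=0\quad\text{a.e.}\tag{6.4}$$
*With $C$ depending only on $\Omega$ and $A$, they satisfy*
$$\|\nabla q\|+\alpha\|r\|+\|r\xi_\alpha\|_{-1}+\|\mu\|_{-1}\le C\|h\|,\qquad\int r\xi_\alpha+\mu(\Omega)\le\|h\|_{L^1},\tag{6.5}$$
*and*
$$r\xi_\alpha+A^*q^+\le|h|\,1_{\{q\ge0\}},\qquad\mu+A^*q^-\le|h|\,1_{\{q\le0\}}.\tag{6.6}$$

**Proof.** *Step 1: estimates.* Here $\pi_\varepsilon=0$. So $q_\varepsilon^+=r_\varepsilon Y_\varepsilon$ and $q_\varepsilon^-=\lambda_\varepsilon$. Moreover, $\sigma_\varepsilon$ vanishes outside $\{q_\varepsilon>0\}$ and $\mu_\varepsilon$ vanishes outside $\{q_\varepsilon<0\}$. Testing (5.2) with $q_\varepsilon$ gives
$$\delta\|\nabla q_\varepsilon\|^2+\alpha^2\|r_\varepsilon\|^2\le(h_\varepsilon,q_\varepsilon).\tag{6.7}$$

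Now let $0\le\zeta\in C^1(\bar\Omega)$ and test with $\zeta\min(q_\varepsilon^+/s,1)$. Differentiating the truncation produces the term
$$\frac1s\int_{\{0<q_\varepsilon<s\}}\zeta\,\big(\mathsf a\nabla q_\varepsilon\cdot\nabla q_\varepsilon+q_\varepsilon\,b\cdot\nabla q_\varepsilon\big)\ge-C\int_{\{0<q_\varepsilon<s\}}|\nabla q_\varepsilon|,$$
and the right side tends to $0$ with $s$. Applying the same argument to $-q_\varepsilon$, we obtain the two Kato inequalities
$$\int\sigma_\varepsilon\zeta+a(\zeta,q_\varepsilon^+)\le\int_{\{q_\varepsilon>0\}}|h_\varepsilon|\zeta,\qquad\int\mu_\varepsilon\zeta+a(\zeta,q_\varepsilon^-)\le\int_{\{q_\varepsilon<0\}}|h_\varepsilon|\zeta.\tag{6.8}$$
The choice $\zeta=1$ gives $\int(\sigma_\varepsilon+\mu_\varepsilon)\le\|h_\varepsilon\|_{L^1}$, because $c\ge0$. Compactly supported $\zeta$ give
$$0\le\sigma_\varepsilon\le|h_\varepsilon|-A^*q_\varepsilon^+,\qquad 0\le\mu_\varepsilon\le|h_\varepsilon|-A^*q_\varepsilon^-.$$
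With (6.7), both measures are therefore bounded in $H^{-1}$ by $C\|h_\varepsilon\|$.

*Step 2: passage to the limit.* Along a subsequence:

- $q_\varepsilon\to q$ weakly in $H^1_0$ and a.e., and $y_\varepsilon\to y_\alpha$ a.e.;
- $r_\varepsilon\rightharpoonup r$ in $L^2$;
- $\sigma_\varepsilon\rightharpoonup\sigma$ and $\mu_\varepsilon\rightharpoonup\mu$ in $H^{-1}$;
- $1_{\{q_\varepsilon>0\}}\to\chi$ weakly-$*$ in $L^\infty$.

This gives $q^+=ry_\alpha$ and (6.3). It also gives the equation in (6.2), and (6.5) and (6.6), all with $\sigma$ in place of $r\xi_\alpha$. More precisely, (6.8) yields
$$\sigma+A^*q^+\le|h|\chi,\qquad 1_{\{q>0\}}\le\chi\le1_{\{q\ge0\}}.\tag{6.9}$$

By (5.4) and the strong convergences in Theorem 5.1,
$$\langle\mu,y_\alpha\rangle=\lim\langle\mu_\varepsilon,y_\varepsilon^+\rangle=0,\qquad 0\le\int\xi_\alpha q^-=\lim\langle\xi_\varepsilon,q_\varepsilon^-\rangle\le\lim\langle\mu_\varepsilon,y_\varepsilon^-\rangle=0 .$$
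Since $ry_\alpha-q=q^-$, the first two relations in (6.4) follow.

*Step 3: identification of $\sigma$.* We have $\sigma_\varepsilon Y_\varepsilon=\alpha^2r_\varepsilon$ and $\alpha^21_{\{q_\varepsilon>0\}}\le\xi_\varepsilon Y_\varepsilon$. Multiply both relations by $\zeta\in C_c^\infty(\Omega)$, $\zeta\ge0$, and use that $\zeta Y_\varepsilon\to\zeta y_\alpha$ strongly in $H^1_0$. This gives
$$y_\alpha\,d\sigma=\alpha^2r\,dx,\qquad\alpha^2\chi\le y_\alpha\xi_\alpha .$$
So $r$ and $\chi$ vanish a.e. on $Z=\{y_\alpha=0\}$. Where $r>0$ we thus have $q>0$, hence $\chi=1$ and $y_\alpha\xi_\alpha=\alpha^2$. This completes (6.4), and shows that $\sigma=r\xi_\alpha\,dx$ on $\{y_\alpha>0\}$.

Finally, apply Lemma 6.1 to (6.9), with $w=q^+$ and $h_0=|h|\chi$. It gives $\sigma(Z)=0$. Hence $\sigma=r\xi_\alpha$ on all of $\Omega$. ∎

**Remark 6.1.** For global solutions $\|h\|\le\sqrt{2j}$, so the bounds (6.5) do not depend on $\alpha$. The multiplier (4.5) of the constraint in its original form equals $\alpha(q^++r\xi_\alpha+2\alpha r)$. It therefore satisfies $\|\hat r\|_{L^1}\le C\alpha\|h\|$.

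### 6.2. The problem with a bound on the reaction

We now let $R<\infty$. We assume $n\le3$, as is implicit in the use of $H^2\subset C(\bar\Omega)$ in [13]. We also make the following assumption on the data.

**(B)** There is a constant $\kappa_0$ such that one of the following holds:

1. $f+v\ge-\kappa_0$ for all $v\in U_{ad}$.
2. $U_{ad}=\{v\in L^2: v_a\le v\le v_b\}$, with measurable and possibly infinite bounds, and $f+P(v_d)\ge-\kappa_0$.

No interior point of $U_{ad}$ is required. For $U_{ad}=L^2$, it suffices that $f+v_d$ be bounded below.

**Theorem 6.2.** *Assume $n\le3$ and (B), and fix $J_0\ge j$. There are constants $R_0$ and $C$, independent of $\alpha$ and $R$, with the following property. Let $R_0\le R<\infty$, and let $(y_\alpha,v_\alpha,\xi_\alpha)$ be a local solution of $(\mathcal P^\alpha_R)$ with cost at most $J_0$, for instance a global solution. Then there exist $q\in L^2$, $0\le r\in L^2$ and a number $\rho\ge0$, with $\|q\|+\rho R\le C$, such that*
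$$\lambda:=\rho\xi_\alpha+ry_\alpha-q\ge0,\qquad\lambda\xi_\alpha=0,\qquad r(y_\alpha\xi_\alpha-\alpha^2)=0,\qquad\rho(\|\xi_\alpha\|-R)=0.\tag{6.10}$$
*Moreover, (4.1)–(4.4) hold with the function $\hat r\in L^1$ given by (4.5).*

**Proof.** For small $\varepsilon$ we have $\|h_\varepsilon\|\le\sqrt{2J_0}+1$. The constants $C$, $C_1$ and $\kappa$ below do not depend on $\varepsilon$, $\alpha$ or $R$.

*Step 1: lower bounds.* Where $\sigma_\varepsilon>0$ we have $q_\varepsilon>\pi_\varepsilon\ge0$. So $\sigma_\varepsilon=Vq_\varepsilon$ with $0\le V\in L^\infty$. Since $\mu_\varepsilon\ge0$, the comparison principle gives
$$q_\varepsilon\ge-(A^*)^{-1}|h_\varepsilon|\ge-C.$$
In the second case of (B) we have $v_\varepsilon\ge P(v_d)-q_\varepsilon^-/\nu$. So in both cases $f+v_\varepsilon\ge-\kappa$ for some $\kappa>0$.

Let $t_*<0$ solve $\ell_\varepsilon(t_*)=\kappa$. On $\{y_\varepsilon<t_*\}$ we have $f+e_\varepsilon+v_\varepsilon+\xi_\varepsilon-g(y_\varepsilon)\ge0$. Testing the state equation with $(t_*-y_\varepsilon)^+$, and using $c\ge0$, gives $y_\varepsilon\ge t_*$. Hence $\ell_\varepsilon(y_\varepsilon)\le\kappa$. By (5.3),
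$$q_\varepsilon<\pi_\varepsilon\le k:=(1+\rho_\varepsilon)\kappa\qquad\text{on }\{\lambda_\varepsilon>0\}.\tag{6.11}$$

*Step 2: bounds on the multipliers.* Test (5.2) with $z=(q_\varepsilon-k)^+$. By (6.11), $\mu_\varepsilon z=0$. Also $a(z,q_\varepsilon)=a(z,z)+k\int(b\cdot\nabla z+cz)$. Hence
$$\delta\|\nabla z\|^2+\int\sigma_\varepsilon z\le C(1+k)\|\nabla z\|.\tag{6.12}$$
Where $\lambda_\varepsilon=0$ we have $\pi_\varepsilon\le q_\varepsilon$. Together with (6.11), this gives $\rho_\varepsilon\xi_\varepsilon\le\pi_\varepsilon\le z+k$ everywhere. Since $\|\xi_\varepsilon\|>R$ whenever $\rho_\varepsilon>0$, we obtain
$$\rho_\varepsilon R\le\|z+k\|\le C_1(1+\rho_\varepsilon).$$
Take $R_0=\max(2C_1,\|\bar\xi\|)$. Then $\rho_\varepsilon R\le2C_1$ and $\rho_\varepsilon\le1$. Consequently $k$, $\|q_\varepsilon\|$, $\|\lambda_\varepsilon\|$ and $\int\sigma_\varepsilon z$ are bounded by $C$.

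Put $w=r_\varepsilon Y_\varepsilon$, so that $w\le z+k$. Where $w>2k$, we have $\alpha^2r_\varepsilon^2=\sigma_\varepsilon w\le2\sigma_\varepsilon z$. Elsewhere (5.4) gives $r_\varepsilon\le2k\xi_\varepsilon/\alpha^2$. So, for fixed $\alpha$ and $R$, $r_\varepsilon$ is bounded in $L^2$.

*Step 3: passage to the limit.* Extract weak $L^2$ limits $q,r,\lambda$ of $q_\varepsilon,r_\varepsilon,\lambda_\varepsilon$, and a limit $\rho$ of $\rho_\varepsilon$. By Theorem 5.1, $\xi_\varepsilon\to\xi_\alpha$ in $L^2$ and $y_\varepsilon\to y_\alpha$ uniformly. So (5.4) gives $\sigma_\varepsilon\rightharpoonup r\xi_\alpha$ in $L^1$.

The identities $q_\varepsilon=\pi_\varepsilon+r_\varepsilon Y_\varepsilon-\lambda_\varepsilon$ and $\sigma_\varepsilon Y_\varepsilon=\alpha^2r_\varepsilon$ give the first and third relations in (6.10). The fourth follows from the definition of $\rho_\varepsilon$. Testing (5.2) with $\zeta$ bounds $\mu_\varepsilon$ in $L^1_{loc}$. Hence $\lambda_\varepsilon\xi_\varepsilon\le\mu_\varepsilon y_\varepsilon^-\to0$ in $L^1_{loc}$, which gives the second relation.

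For $0\le y\in H^2\cap H^1_0$ we have $\mu_\varepsilon(y-y_\varepsilon)\ge0$. Therefore
$$\big(q_\varepsilon,[A+g'(y_\varepsilon)](y-y_\varepsilon)\big)+\int(\sigma_\varepsilon-h_\varepsilon)(y-y_\varepsilon)\ge0,$$
and the limit of this inequality is (4.1). The projection formula in (5.2) gives (4.2). Relations (4.3) and (4.4) follow from (6.10) and (4.5). ∎

### 6.3. The limit $\alpha\to0$

**Theorem 6.3.** *Let $\alpha_k\to0$. Let $(y_k,v_k,\xi_k)$ be local solutions of $(\mathcal P^{\alpha_k}_\infty)$ with bounded costs, and let $(q_k,r_k,\mu_k)$ be multipliers given by Theorem 6.1. Along a subsequence,*
$$(y_k,v_k,\xi_k)\to(y,v,\xi)=(y[v],v,\xi[v])\quad\text{in }H^1_0\times L^2\times H^{-1},$$
$$(q_k,r_k\xi_k,\mu_k)\rightharpoonup(q,\sigma,\mu)\quad\text{in }H^1_0\times H^{-1}\times H^{-1}.$$
*The limit satisfies the C-stationarity system*
$$A^*q+g'(y)q+\sigma-\mu=z_d-y,\qquad v=P(v_d+q/\nu),\qquad q\xi=0,$$
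$$\sigma,\mu\ge0,\qquad\langle\sigma+\mu,y\rangle=\langle\sigma,q^-\rangle=\langle\mu,q^+\rangle=0.$$
*In particular, $\langle\sigma-\mu,\zeta q\rangle\ge0$ for all $\zeta\ge0$. If the solutions are global, then $v$ solves $(\mathcal P)$.*

**Proof.** The weak limits exist by (6.5), and we may assume $q_k\to q$ in $L^2$ and a.e. Then $v_k=P(v_d+q_k/\nu)$ converges strongly. By (3.2), so do $y_k$ and $\xi_k$, with the stated limits. The equations and the relation $\langle\mu,y\rangle=0$ follow.

By (6.4) and (6.5),
$$\int\xi_k|q_k|=\int r_k\xi_ky_k=\alpha_k^2\int r_k\le C\alpha_k .$$
Hence $q\xi=0$ and $\langle\sigma,y\rangle=0$.

The inequalities (6.6) pass to the limit by Fatou's lemma. Testing them with $q^-$ and $q^+$ respectively gives $\langle\sigma,q^-\rangle=\langle\mu,q^+\rangle=0$. The last assertion follows from Theorem 3.1. ∎

## 7. EXAMPLES

In both examples $A=-\Delta$, $g=v_d=0$, $z_d=1$ and $U_{ad}=\{0\}$.

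### 7.1. The orders in $\alpha$ are sharp

Let $f=0$ and $R=\infty$, so that $\bar y=0$. The state $y=\alpha\varphi/\sqrt\Lambda$, with reaction $\xi=\Lambda y$, is feasible. Hence $j-j_\alpha\ge c_0\alpha$ for small $\alpha$, with $c_0>0$. So the order $\alpha$ in Theorem 3.1 cannot be improved.

At a global solution, testing (6.2) with $y_\alpha$ and using (6.4) gives
$$2\alpha^2\int r=(1-y_\alpha,y_\alpha)=j-j_\alpha-\tfrac12\|y_\alpha\|^2\ge c_0\alpha-C\alpha^2 .$$
Thus the order $1/\alpha$ for $\|r\|$ in (6.5) is also sharp.

### 7.2. The condition $R\ge\|\bar\xi\|$ is not enough

Let $0\le\phi\in C_c^\infty(\Omega)$ with $\phi\ne0$, and let $f=-A^{-1}\phi$. Then (B) holds, $\bar y=0$, and $\bar\xi=A^{-1}\phi>0$. Take $R=\|\bar\xi\|$. Every feasible point satisfies
$$\|\xi\|^2=R^2+2(\phi,y)+\|Ay\|^2,$$
so $y=0$ is the only feasible state.

Condition (6.10) forces $r=0$ and $q=\rho\bar\xi$. Then (4.1) requires $\rho\phi\ge1$ a.e., which is false. So the threshold $R_0$ in Theorem 6.2 cannot be replaced by $\|\bar\xi\|$.

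## 8. CONCLUSIONS

Without the artificial bound on the reaction, the pointwise relaxation always has solutions, and its local solutions always have Lagrange multipliers. The estimates on these multipliers are strong enough to pass to the original problem.

When the bound is kept, we need (B). This condition involves only the data, but it is not implied by the hypotheses of [13], and we leave open the case of finite $R$ with general $L^2$ data. As in the multiplier theorems of [13], only the smoothing function $t/(t+\alpha)$ has been treated.
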